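\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Pred}{\mathrm{Pred}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\up}{{\uparrow}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\walk}[1]{\rightsquigarrow^{#1}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\prAM}{\mathsf{prAM}}
\newcommand{\sharpP}{\#\mathsf{P}}

\title{The complexity of approximate quantitative coverability\\ for multi-type Galton--Watson processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

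\begin{document}
\maketitle

\begin{abstract}
Faure, Finkel, Fougea and Ye proved that the probability that a multi-type Galton--Watson process covers an upward-closed set can be approximated, and left the cost of doing so open. We determine this cost when each reproduction law is a finite rational list or a Poisson law with rational means, and the basis of the target is written in unary. The horizon may be infinite, and nothing is assumed about irreducibility or criticality. At inverse-polynomial precision, the gap version of the problem is complete for the promise class $\prAM$ of Arthur--Merlin games, and the probability can be estimated in randomised polynomial time with an $\NP$ oracle. At exponential precision, the problem is polynomial-time equivalent to $\sharpP$.

The upper bounds have two ingredients. The first is a singly exponential horizon, valid for all initial populations, although the coverability probability can be positive and doubly exponentially small. The second is a variant of the Strahler number. It gives addresses of polynomial length to all the individuals that matter, in a genealogy of exponential depth and possibly doubly exponential size.
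\end{abstract}

\section{Introduction}

\textbf{General context.}
Probabilistic well-structured transition systems (pWSTS) were introduced by Faure, Finkel, Fougea and Ye~\cite{FFFY} as a common setting for approximating coverability probabilities. Their main application is to multi-type Galton--Watson processes. These are stochastically monotone, hence decisive in the sense of Abdulla, Ben Henda and Mayr~\cite{ABM}, so that path enumeration converges. One can thus approximate, for instance, the probability that an epidemic with several strains ever exceeds a hospital capacity. The paper~\cite{FFFY} closes by asking for rates of convergence, for rates that do not depend on the initial state, and for the complexity of the problem on concrete classes.

\medskip\noindent
\textbf{Related work and gap.}
Faure, Finkel and Ye~\cite{FFY} have since obtained horizons that are valid for all initial states of a boundedly coarse effective pWSTS, and in particular of a Galton--Watson process. Their horizons are computed with the backward coverability algorithm. Bounded coarseness alone, however, certifies only a doubly exponential horizon in the worst case (Example~\ref{ex:coarse}), and a population can grow exponentially in the horizon.

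Efficient algorithms are known for events that do not depend on several individuals being alive together. For finite rational laws, Etessami, Stewart and Yannakakis approximate in polynomial time the probability of extinction~\cite{ESY12} and the probability of ever producing a given type~\cite{ESY15}. The latter is coverability for targets generated by unit vectors. Their methods solve fixed-point equations with one unknown per type. A general target requires individuals from different subtrees to lie in the \emph{same generation}, and this event does not factor over the subtrees. Such interactions can be very expensive: for the asynchronous analogue of the model, Bonnet, Kiefer and Lin~\cite{BKL} showed that almost-sure coverability is non-elementary. We know of no earlier classification of the approximation problem for Galton--Watson processes.

\medskip\noindent
\textbf{The problem.}
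An \emph{instance} consists of a Galton--Watson process with $d$ types, an initial population $x\in\Nat^d$, a finite set $B\subseteq\Nat^d$ and a horizon $\ell\in\Nat\cup\{\infty\}$. Each reproduction law is either \emph{explicit} (a finite list of vectors with rational probabilities) or \emph{Poisson} (independent Poisson coordinates with rational means). The entries of the vectors of $B$ are written in unary, and all other numbers in binary. We write $n$ for the size of the instance and
\[
 p=\Prob_x(\tau_{\up B}<\ell+1)
\]
for the probability of covering $B$ within the horizon. Given a precision $\varepsilon$, the \emph{approximate quantitative coverability problem} (AQCP) of~\cite{FFFY} asks for a rational $p^*$ with $p^*\le p\le p^*+\varepsilon$. In its decision version, \emph{Gap-AQCP}, we are given a rational $\theta$ and an integer $1/\varepsilon$ in unary, and must distinguish $p\ge\theta+\varepsilon$ from $p\le\theta$.

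\medskip\noindent
\textbf{Contributions.}
For the instances just described, we prove the following.
\begin{enumerate}[label=(\roman*)]
\item Gap-AQCP is $\prAM$-complete, and the AQCP is solvable in randomised time $\poly(n,1/\varepsilon)$ with an $\NP$ oracle. With $\varepsilon$ in binary, the AQCP is equivalent to $\sharpP$ under polynomial-time Turing reductions, and so is solvable in polynomial space (Theorem~\ref{thm:main}).
\item From every initial population, after $2^{\poly(n)}\log(1/\varepsilon)$ generations, the target has been covered or has become unreachable, except with probability $\varepsilon$ (Theorem~\ref{thm:rate}). An exponential horizon is necessary. The theorem also gives an explicit rate for arbitrary reproduction laws with finite variance.
\end{enumerate}
For the same instances, deciding whether the target is coverable at all is $\NP$-complete. Under a standard derandomisation hypothesis, Gap-AQCP is therefore no harder than this non-probabilistic question (Remark~\ref{rem:np}).

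The main difficulty is to inspect generation $2^{\poly(n)}$ of a random genealogy in polynomial time. We cut the genealogy into paths, each of which is a finite Markov chain and can be sampled at any given time by bisection. The cut must be describable by a finite-state labelling, and each relevant lineage must change path only polynomially often. The Strahler number achieves this for small finite trees, but it is infinite on a surviving supercritical tree. We repair it with random \emph{leaks} whose rate depends on its current value (Lemma~\ref{lem:leaky}).

Several ideas are borrowed. Strahler numbers underlie Newton's method for branching systems~\cite{EKL}, heavy paths are due to Sleator and Tarjan~\cite{ST}, and labelling a random tree by a distributional fixed point is the recursive tree process of~\cite{AB}. Local access to huge random objects goes back to~\cite{GGN}. The removal of an exponentially long random tape follows Nisan and Wigderson~\cite{NW}, and the lower bound uses the prime-cycle encoding of Stockmeyer and Meyer~\cite{SM}.

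\medskip\noindent
\textbf{Roadmap.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:rate} bounds the horizon. Section~\ref{sec:cert} constructs short certificates of coverability, and Section~\ref{sec:complexity} derives the complexity bounds from them. Section~\ref{sec:conclusion} lists open problems.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Galton--Watson Processes}

There are $d$ types. An individual of type $i$ has a random vector $Y^{(i)}\in\Nat^d$ of children, with law $\mu^{(i)}$, independently of all other individuals. The vector $Z_t$ counts generation $t$ by type, and $\Prob_x$ is the law of the process when $Z_0=x$. We write $|v|$ for the sum of the entries of $v$, and $\e_i$ for the unit vectors. An individual counts as its own ancestor.

Throughout, $U=\up B=\{z\mid z\ge b\text{ for some }b\in B\}$, and $k\ge1$ is an integer with $|b|\le k$ for all $b\in B$. For an instance we take the least such $k$, so that $k\le n$. The hitting time of a set $A$ is $\tau_A$. The set $\Pred^*(U)$ consists of the populations from which $U$ is reached with positive probability. It is upward-closed, and its complement is denoted by $\widetilde U$.

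The mean matrix is $M_{ij}=\Exp\, Y^{(i)}_j$. The \emph{type graph} has an edge from $i$ to $j$ when $M_{ij}>0$, and $i\walk{t}j$ means that it has a walk of length exactly $t$ from $i$ to $j$. Its strongly connected components are called \emph{classes}. A class $C$ and its types are \emph{persistent} if the submatrix $M_C$ has spectral radius at least $1$, and \emph{transient} otherwise. A lineage visits each class during a single interval of generations.

We use three facts about walks. The first two follow from the classical bound $(d-1)^2+1$ on the index of convergence of a $d\times d$ Boolean matrix~\cite{Schwarz}. The third follows by taking a shortest walk in the product of the graph with $\mathbb Z/q\mathbb Z$.
\begin{enumerate}[label=(W\arabic*)]
\item If $t,t'\ge d^2$ and $t\equiv t'\pmod{d!}$, then $i\walk{t}j$ if and only if $i\walk{t'}j$.
\item Let $C$ be a class that contains a cycle, let $q\le d$ be its period, and let $i,j,j'\in C$. The lengths of the walks from $i$ to $j$ lie in one residue class modulo $q$, and they include all its members that are at least $d^2$. In particular, if $i\walk{s}j$, $i\walk{s+t}j'$ and $t\ge d^2$, then $j\walk{t}j'$.
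\item For $q\le d$, every walk can be replaced by a walk of length less than $d^2$, with the same endpoints and the same length modulo $q$.
\end{enumerate}

\subsection{Regular Processes}

Our estimates depend on the laws through one parameter. Let $Q$ be the restriction of $M$ to the transient types.

\begin{definition}
Let $\Lambda\ge2$ be an integer. The process is \emph{$(k,\Lambda)$-regular} if:
\begin{enumerate}[label=(R\arabic*)]
\item $\Exp|Y^{(i)}|^2\le\Lambda$ for every $i$;
\item for every $i$ and every $v$ with $|v|\le k$, the probability $\mu^{(i)}(\up v)$ is $0$ or at least $1/\Lambda$;
\item all entries of $\sum_{t\ge0}Q^t\one$ are at most $\Lambda$.
\end{enumerate}
\end{definition}

Given $k$, a process whose laws have finite variance is $(k,\Lambda)$-regular for some $\Lambda$. The vector $f=\sum_tQ^t\one$ satisfies $Qf=f-\one\le(1-1/\Lambda)f$, so
\begin{equation}\label{eq:decay}
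 Q^t\one\le\Lambda\exp(-t/\Lambda)\,\one .
\end{equation}
Moreover, for $|v|\le k$,
\begin{equation}\label{eq:short}
 \Prob_{\e_i}(Z_t\ge v)>0\quad\Longrightarrow\quad\Prob_{\e_i}(Z_t\ge v)\ge\Lambda^{-|v|t}.
\end{equation}
Indeed, the individuals that cover $v$ have at most $|v|t$ proper ancestors. By (R2), each ancestor has the at most $k$ children required of it with probability at least $1/\Lambda$.

\begin{lemma}\label{lem:regular}
Given an instance, one can compute in polynomial time its persistent types and an integer $\Lambda\le2^{\poly(n)}$ for which its process is $(k,\Lambda)$-regular.
\end{lemma}

\begin{proof}
A class $C$ is transient if and only if $I-M_C$ has a non-negative inverse. The vector in (R3) is $(I-Q)^{-1}\one$, which is computable in polynomial time. Condition (R1) is immediate, as is (R2) for explicit laws. A Poisson variable of mean $\lambda>0$ is a sum of $k$ independent ones of mean $\lambda/k$. For $a\le k$, it is therefore at least $a$ with probability at least $(\min(1,\lambda/k)/2)^a$. Since $k\le n$, this gives (R2) for Poisson laws.
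\end{proof}

\subsection{Arthur--Merlin Games}

A promise problem is in $\prAM$~\cite{BM} if an input can be mapped in polynomial time to a Boolean circuit $\Psi(y,w)$ whose \emph{value}
\[
 \mathrm{val}(\Psi)=\Prob_y\bigl(\exists w:\Psi(y,w)=1\bigr),\qquad y\text{ uniform},
\]
is at least $2/3$ on positive inputs and at most $1/3$ on negative inputs. Arthur draws $y$ and Merlin answers with $w$. By adding auxiliary variables to $w$, one may take $\Psi$ to be a CNF formula.

We use two published results. By Bazzi's theorem~\cite{Bazzi}, the probability that a DNF formula with $s$ terms is true changes by at most $\delta$ when uniform bits are replaced by $r$-wise independent uniform bits, for some $r=O(\log^2(s/\delta))$. By a theorem of Toda and Watanabe~\cite{TW}, $\mathrm{val}(\Psi)$ is computable in polynomial time with a $\sharpP$ oracle.

\section{A Uniform Rate of Decisiveness}
\label{sec:rate}

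The decisiveness proof of~\cite{FFFY} uses a number $\beta>0$ such that $U$ is covered with probability at least $\beta$ from every population in $\Pred^*(U)$. The resulting horizon is at least of order $1/\beta$.

\begin{example}\label{ex:coarse}
Let $q_1,\dots,q_r$ be the first $r$ primes. The types are the pairs $(a,s)$ with $s\in\mathbb Z/q_a\mathbb Z$. An individual of type $(a,s)$ has one child of type $(a,s+1)$ with probability $1/2$, and no child otherwise. Take $x=\sum_a\e_{(a,1)}$ and $B=\{\sum_a\e_{(a,0)}\}$. The target is coverable, but not before generation $q_1\cdots q_r-1$. Hence $\beta\le2^{1-2^r}$ for an instance of size polynomial in $r$.
\end{example}

In this example the population quickly dies out. We show that this is a general phenomenon: the process cannot stay long among populations from which covering is possible but so unlikely.

\subsection{Persistent Types}

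Put $\Gamma_0=\Lambda^{6d^2}$.

\begin{lemma}\label{lem:survival}
In a $(1,\Lambda)$-regular process, if $i$ is persistent and $i\walk{t}j$, then
\[
 \Prob_{\e_i}(Z_t\ge\e_j)\ge\frac1{\Gamma_0(t+1)} .
\]
\end{lemma}

\begin{proof}
For $t<2d^2$, use~\eqref{eq:short}. Suppose that $t\ge2d^2$. Let $C$ be the class of $i$, with period $q$ and spectral radius $\rho\in[1,\Lambda]$. Let $f$ be the positive right eigenvector of $M_C$ whose least entry is $1$. Along an edge from $a$ to $a'$ in $C$ we have $f_{a'}/\Lambda\le\rho f_a\le\Lambda f_a$. So all entries of $f$ are at most $\Lambda^{2d-2}$.

Discard the children outside $C$, and keep each child in $C$ independently with probability $1/\rho$. Let $W_s$ be the sum of the $f$-values of the remaining individuals of generation $s$. This is a martingale, and by (R1) its next increment has conditional variance at most $\Lambda^{4d}W_s$. Hence $\Exp W_s^2\le f_i^2+s\Lambda^{4d}f_i$, and
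\[
 \Prob(W_s>0)\ge\frac{(\Exp W_s)^2}{\Exp W_s^2}\ge\frac1{(s+1)\Lambda^{4d}} .
\]
Take $s=t-2d^2$. By (W3), $i\walk{t_0}j$ for some $t_0<d^2$ with $t_0\equiv t\pmod q$. By (W2), every type $i'\in C$ present in generation $s$ satisfies $i'\walk{2d^2-t_0}i$, hence $i'\walk{2d^2}j$. By~\eqref{eq:short}, such an individual has a descendant of type $j$ in generation $t$ with probability at least $\Lambda^{-2d^2}$.
\end{proof}

The next lemma says that the long delays of Example~\ref{ex:coarse} cannot be forced below a persistent individual.

\begin{lemma}\label{lem:witness}
Let $i$ belong to a persistent class of period $q$, and let $|v|\le k$. If $\Prob_{\e_i}(Z_t\ge v)>0$, then $\Prob_{\e_i}(Z_{t_0}\ge v)>0$ for some $t_0\le4(k+1)d^2$ with $t_0\equiv t\pmod q$.
\end{lemma}

\begin{proof}
Assume that $t>4(k+1)d^2$, and let $C$ be the class of $i$.

\emph{Case 1: some type of $C$ can have two children in $C$.} Starting from $i$, two individuals with types in $C$ can then coexist in some generation at most $d$. Choose a multiple $s$ of $q$ in $[d^2+d,\,d^2+2d)$. By (W2), $2\e_i$ can be covered in generation $s$, so $k\e_i$ can be covered in generation $ks$. Choose $t'\equiv t\pmod q$ in $[2d^2,3d^2)$. By (W2) and (W3), $i\walk{t'}j$ whenever $v_j>0$. So $t_0=ks+t'\le3(k+1)d^2$ is suitable.

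\emph{Case 2: no type of $C$ can have two children in $C$.} The rows of the irreducible matrix $M_C$ then sum to at most $1$. As its spectral radius is at least $1$, they all sum to exactly $1$. Thus the individuals with types in $C$ form a single infinite lineage, the \emph{trunk}.

Fix $t$ generations of positive probability with $Z_t\ge v$, and select $|v|$ individuals of generation $t$ whose types make up $v$. Let $i_0$ be the type of the trunk in generation $t-d$. Let $j_1,\dots,j_r$ be the types of the selected individuals that do not descend from this trunk individual. The lineage of the $h$-th of them leaves the trunk after generation $t-a_h$, where $a_h>d$. At that point a trunk individual of type $i_h$ has a child of type $c_h\notin C$, and $c_h\walk{a_h-1}j_h$.

This last walk has at least $d$ edges, so it visits a vertex lying on a cycle of length at most $d$. Shorten the two parts of the walk, before and after that vertex, by (W3). Then insert the cycle a multiple of $q$ times. The available lengths form a progression that starts below $2d^2-1$ and has step at most $d^2$. We thus find $a_h'$ with
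\[
 c_h\walk{a_h'-1}j_h,\qquad a'_h\equiv a_h\pmod q,\qquad (2h+1)d^2\le a'_h<(2h+2)d^2 .
\]
Choose $t_0\equiv t\pmod q$ in $[(2k+3)d^2,(2k+4)d^2)$. The times
\[
 0,\quad t_0-a'_r,\quad\dots,\quad t_0-a'_1,\quad t_0-d
\]
increase by more than $d^2$ at each step. Modulo $q$, they equal the times at which the original trunk had the types $i,i_r,\dots,i_1,i_0$. By (W2), a new trunk can have these types at these times, and use at time $t_0-a'_h$ an offspring vector that contains $c_h$. That child yields an individual of type $j_h$ in generation $t_0$. From time $t_0-d$ on, copy the original subtree of the trunk individual of type $i_0$. The individuals obtained in generation $t_0$ are distinct, and they cover $v$.
\end{proof}

\subsection{The Rate}

Assume that the process is $(k,\Lambda)$-regular, and put
\[
 t_1=(4k+5)d^2,\qquad K=t_1+d!,\qquad N^*=k\Lambda^K,\qquad\beta=\Lambda^{-kt_1}(\Gamma_0K)^{-k}.
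\]
Both $K$ and $1/\beta$ are $\Lambda^{O(k^2d^2)}$. An individual in a population $z$ is \emph{usable} if its type $i$ is persistent or $z_i\ge N^*$. Let $V$ be the set of populations whose usable individuals form a vector of $\Pred^*(U)$.

\begin{lemma}\label{lem:usable}
For every $z\in V$, we have $\Prob_z(\tau_U\le K)\ge\beta$.
\end{lemma}

\begin{proof}
The usable individuals can cover some $b\in B$ in some generation $t$. Select $|b|$ descendants that do so. Put $t'=t$ if $t<t_1$, and otherwise choose $t'\equiv t\pmod{d!}$ in $[t_1,K)$. We bound the probability that $Z_{t'}\ge b$.

Consider a persistent initial individual, of type $i$, whose selected descendants form a vector $v\neq0$. It covers $v$ in generation $t'$ with probability at least $\Lambda^{-|v|t_1}/(\Gamma_0K)$. If $t<t_1$, this follows from~\eqref{eq:short}. Otherwise, take $t_0$ from Lemma~\ref{lem:witness}. Then $t'-t_0\ge d^2$ is a multiple of the period, so $i\walk{t'-t_0}i$. Apply Lemma~\ref{lem:survival} for $t'-t_0$ generations, and then~\eqref{eq:short} for $t_0$ generations.

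Every other selected individual, of type $j$ say, descends from a transient type $i$ with $z_i\ge N^*$. By (W1), $i\walk{t'}j$. Reserve for it a separate group of $\Lambda^K$ initial individuals of type $i$. By~\eqref{eq:short}, this group has a descendant of type $j$ in generation $t'$ with probability at least $1/2\ge1/(\Gamma_0K)$.

These events are independent, there are at most $k$ of them, and together they imply $Z_{t'}\ge b$.
\end{proof}

\begin{theorem}\label{thm:rate}
There is an absolute constant $c\in\Nat$ with the following property. Consider a $(k,\Lambda)$-regular process with $d$ types, and let $U=\up B$ with $|b|\le k$ for all $b\in B$. Put $\Gamma=\Lambda^{ck^2d^2}$. Then, for all $x\in\Nat^d$ and $t\in\Nat$,
\[
 \Prob_x(\tau_{U\cup\widetilde U}>t)\le2^{-\lfloor t/\Gamma\rfloor}.
\]
For an instance of size $n$, one can take $\Gamma\le2^{\poly(n)}$.
\end{theorem}

\begin{proof}
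Let $s=\lceil2/\beta\rceil$ and $T=kdL+K(s+1)$, where $L$ is an integer such that
\[
 dN^*(T+1)\cdot\Lambda\exp(-L/\Lambda)\le1/4 .
\]
Since $\log N^*\le\Lambda^{O(k^2d^2)}$, we can choose $L$, and hence $T$, to be $\Lambda^{O(k^2d^2)}$. By the Markov property, it suffices to prove that $\Prob_x(\tau_{U\cup\widetilde U}>T)\le1/2$ for every $x$.

Generations $0$ to $T$ contain at most $dN^*(T+1)$ unusable individuals, and usability depends only on the current generation. Let $E$ be the event that none of these individuals has a descendant $L$ generations later along a lineage of transient types. By~\eqref{eq:decay}, $\Prob_x(E)\ge3/4$. On $E$, a lineage has at most $L$ unusable individuals in each class up to generation $T$, hence at most $dL$ in all.

Suppose that $E$ holds and $Z_T\in\Pred^*(U)$. Since $|b|\le k$ for $b\in B$, some set of at most $k$ individuals of generation $T$ already forms a vector of $\Pred^*(U)$. In all but at most $kdL$ of the generations $0,\dots,T$, their ancestors are all usable, and then the population lies in $V$. So $V$ is visited more than $K(s+1)$ times up to time $T$.

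Let $\sigma_1$ be the first visit to $V$, and let $\sigma_{a+1}$ be the first visit at or after time $\sigma_a+K$. We have shown that $E$ and $\tau_{U\cup\widetilde U}>T$ together imply $\sigma_{s+1}\le T<\tau_U$. By Lemma~\ref{lem:usable} and the strong Markov property at $\sigma_1,\dots,\sigma_s$, this has probability at most $(1-\beta)^s\le1/4$. The last assertion follows from Lemma~\ref{lem:regular}.
\end{proof}

\begin{remark}\label{rem:optimal}
Exponential dependence on $d$ and on $k$ is unavoidable. First, let each type $i<d$ have a single child, of type $i+1$ or $1$ with equal probability. From $\e_1$, the vector $\e_d$ remains coverable until it is covered, and this happens by time $t$ with probability at most $t2^{1-d}$.

Second, let type $1$ have one child of type $1$ and one of type $2$, and let type $2$ have a single child of type $2$ with probability $1/2$ and none otherwise. From $\e_1$, the vector $k\e_2$ always remains coverable. To cover it, some lineage of type $2$ must have survived at least $k-1$ steps, so it is covered by time $t$ with probability at most $t2^{2-k}$. In particular, the last assertion of Theorem~\ref{thm:rate} needs $B$ to be in unary.
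\end{remark}

\section{Short Certificates of Coverability}
\label{sec:cert}

Over an exponential horizon, the population can still become doubly exponential. We first show that only exponentially many individuals matter, and then give them short addresses.

\subsection{Flooding}

Fix a $(1,\Lambda)$-regular process, a horizon $T$ and a threshold $N\ge2$. The \emph{cell} $(t,j)$ is the set of individuals of type $j$ in generation $t$. A cell $(s,i)$ is \emph{crowded} if $i$ is persistent and the cell has at least $N$ individuals. A crowded cell $(s,i)$ \emph{floods} every cell $(t,j)$ with $t\ge s$ and $i\walk{t-s}j$, including itself. A cell that is not flooded is \emph{dry}, and so are its individuals.

Whether $(t,j)$ is dry depends only on $Z_0,\dots,Z_t$, and the parent of a dry individual is dry. For $0<\delta\le1/2$, put
\[
 N(\delta)=k\Gamma_0(T+1)\bigl\lceil\log_2(kd^2(T+1)^2/\delta)\bigr\rceil,\qquad D(N)=\Lambda|x|+2\Lambda^2dN(T+1).
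\]

\begin{lemma}\label{lem:flood}
\begin{enumerate}[label=(\alph*)]
\item If $N=N(\delta)$, then with probability at least $1-\delta$ every flooded cell up to generation $T$ has at least $k$ individuals.
\item For any $N$, the expected number of dry individuals up to generation $T$ is at most $D(N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix $s\le t\le T$, a persistent type $i$, and $j$ with $i\walk{t-s}j$. If $(s,i)$ is crowded, form $k$ disjoint groups of $N/k$ of its individuals. By Lemma~\ref{lem:survival}, a given group has no descendant in $(t,j)$ with probability at most $\exp(-N/(k\Gamma_0(T+1)))$. Sum over the groups and over $s,i,t,j$.

(b) There are at most $dN(T+1)$ dry persistent individuals. A dry transient individual descends, through transient types only, from a transient initial individual or from a transient child of a dry persistent individual. The expected number of these starting points is at most $|x|+\Lambda dN(T+1)$. By (R3), each contributes at most $\Lambda$ individuals in expectation.
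\end{proof}

\subsection{Binary Instances}

An instance is \emph{binary} if its laws are explicit, each individual has at most two children, $x$ is a unit vector, and the horizon is finite.

\begin{lemma}\label{lem:binary}
Given an instance and a power of two $\delta\le1/2$, one can compute in time $\poly(n,\log(1/\delta))$ a binary instance whose coverability probability differs from $p$ by at most $4\delta$.
\end{lemma}

\begin{proof}
If $\ell$ is finite, put $T=\ell$. Otherwise put $T=\Gamma\log_2(1/\delta)$. Almost surely, $T<\tau_U<\infty$ implies $\tau_{U\cup\widetilde U}>T$. So by Theorem~\ref{thm:rate}, using the horizon $T$ changes $p$ by at most $\delta$.

Next, replace each Poisson coordinate of mean $\lambda$ by a binomial variable with $2^a\ge\lambda$ trials and success probability $\lambda/2^a$. This preserves $M$, does not increase second moments, and does not decrease the probability of being non-zero. The new process is therefore $(1,\Lambda)$-regular for every $a$. By Le Cam's inequality~\cite{LeCam}, the coordinate moves by at most $\lambda^2/2^a$ in total variation. Take $N=N(\delta)$, and choose $a$, of polynomial size, so that each law moves by at most $\delta/D(N)$.

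The dry cells of generation $t+1$ and their sizes are determined by the dry cells of generation $t$ and the offspring vectors of their individuals. Couple these offspring vectors optimally in the two processes, until they first disagree. By Lemma~\ref{lem:flood}(b), a disagreement occurs before generation $T$ with probability at most $\delta$. By Lemma~\ref{lem:flood}(a), except with a further probability $2\delta$, all flooded cells of both processes have at least $k$ individuals. The entrywise minima $\min(Z_t,k)$ then agree for all $t\le T$, and they determine membership in $U$. So this step costs at most $3\delta$.

It remains to slow the process down. A \emph{token} $(j,a,\alpha)$ stands for $2^a$ independent trials, each giving a child of type $j$ with probability $\alpha$. A vector written in binary is a short list of tokens with $\alpha=1$, and a product of our binomial laws is also a short list of tokens. We simulate a generation in $s$ steps, for a large enough polynomial $s$, with auxiliary types that carry a step counter. An individual first chooses its list. A list splits into its first token and the rest, and an empty list dies. A token $(j,a,\alpha)$ with $a>0$ splits into two tokens $(j,a-1,\alpha)$. A token $(j,0,\alpha)$ waits until step $s$, when it becomes an individual of type $j$ with probability $\alpha$ and otherwise dies. A new root type generates $x$ in the same way.

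There are polynomially many types, and the original ones occur only in generations $s(t+1)$, where they reproduce the process $(Z_t)$. Extend the vectors of $B$ by zeros and use the horizon $s(T+1)$.
\end{proof}

\subsection{Leaky Strahler Numbers}

This subsection concerns a fixed tree. Let $g\ge1$ be an integer, $R=2^g$ and $H=g^2$. Each node $u$ receives an independent random variable $\xi(u)\in\{0,\dots,g\}$ with $\Prob(\xi(u)\le r)=2^{r-g}$ for $0\le r\le g$.

\begin{definition}[Leaky rule]\label{def:leaky}
Let $u$ have at most two children, with labels in $\{0,\dots,H-1\}$. There is a \emph{tie} at $u$ if it has two children with equal labels. Let $\psi(u)$ be $0$ if $u$ has no child. Otherwise, let it be the largest label of a child, plus $1$ in case of a tie. The \emph{rank} of $u$ is $\lfloor\psi(u)/g\rfloor$. The node \emph{leaks} if $\psi(u)\ge1$ and $\xi(u)$ is at most its rank. The \emph{leaky rule} gives $u$ the label
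\[
 \varphi(u)=\psi(u)-\one_{\{u\text{ leaks}\}} .
\]
The \emph{heir} of $u$ is its first child of largest label. An edge to any other child is \emph{light}.
\end{definition}

A node with $\psi(u)=H$ always leaks, so labels stay in $\{0,\dots,H-1\}$. Without leaks, $\varphi$ would be the Strahler number. With them, a large label can be sustained only by a subtree that grows quickly. The rule does not refer to depth, and the lemma allows arbitrary labels on the last level. We will thus be able to apply it to a labelled infinite tree cut at a level of our choice.

\begin{lemma}\label{lem:leaky}
Fix an ordered tree of height $h$, with at most $R$ nodes and at most two children per node. With probability at least $1-R^{-2}$ over $\xi$, the following holds. For every labelling by $\{0,\dots,H-1\}$ that obeys the leaky rule at all nodes of depth less than $h$, every path from the root has at most $513g^3$ light edges.
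\end{lemma}

\begin{proof}
For $0\le r\le g$, put $L_r=64g^22^{g-r}$, and call $u$ \emph{$r$-weak} if $\xi(u)\le r$. Consider the following conditions, for all $r$ and all downward paths.
\begin{enumerate}[label=(\alph*)]
\item A path with at least $L_r$ nodes has at least $32g^2$ nodes that are $r$-weak.
\item A path with at most $2L_r$ nodes has at most $256g^2$ nodes that are $r$-weak.
\end{enumerate}
By the Chernoff bounds, each condition fails with probability at most $\exp(-8g^2)$ for a given path and a given $r$. The total failure probability is at most $2(g+1)R^2\exp(-8g^2)\le R^{-2}$. Assume that (a) and (b) hold, and fix a labelling as in the statement.

We claim that a node $u_0$ of rank $r$ and depth less than $h$ has depth at least $h-2L_r$. This is clear if $r\le1$, since then $2L_r\ge R>h$. Let $r\ge2$. Build a path $u_0,u_1,\dots$ by always moving to a child of largest label, and in case of a tie to one with the smaller subtree. A tie at least halves the size of the subtree, so the path meets at most $g$ ties. At each step,
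\begin{equation}\label{eq:step}
 \varphi(u_{a+1})=\psi(u_a)-\one_{\{\text{tie at }u_a\}}
 =\varphi(u_a)+\one_{\{u_a\text{ leaks}\}}-\one_{\{\text{tie at }u_a\}} .
\end{equation}
Since $\psi\ge\varphi$, the first equality shows that every $u_a$ of depth less than $h$ has
\[
 \psi(u_a)\ge\psi(u_0)-g\ge(r-1)g\ge1 .
\]
Such a node has a child, so the path reaches depth $h$. Such a node also leaks whenever it is $(r-1)$-weak. Summing~\eqref{eq:step} shows that the path has at most $H+g<32g^2$ leaks. By (a), it has fewer than $L_{r-1}=2L_r$ nodes of depth less than $h$. This proves the claim.

Now take any path from the root. Its leaking nodes of rank $r$ are $r$-weak and, by the claim, have depths between $h-2L_r$ and $h-1$. By (b), there are at most $256g^2$ of them. So the path has at most $256g^2(g+1)\le512g^3$ leaks. Along an edge from $u$ to $u'$,
\[
 \varphi(u')\le\varphi(u)+\one_{\{u\text{ leaks}\}}-\one_{\{\text{the edge is light}\}} .
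\]
Summing, the number of light edges is at most $H+512g^3\le513g^3$.
\end{proof}

\subsection{The Labelled Genealogy}

Fix a binary instance with horizon $T$, and a power of two $\delta\le1/2$. From now on $d$, $\Lambda$ and $U$ refer to this instance. Put
\[
 N_1=N(\delta),\qquad\eta=\frac{\delta}{d(T+1)N_1},\qquad N_2=\eta^{-1}\bigl\lceil\log_2(d(T+1)/\delta)\bigr\rceil .
\]
Let $R=2^g$ be the least power of two with $R\ge2^{d^2+1}D(N_2)/\delta$, and put $H=g^2$ and $m=514dg^3$. The numbers $g$, $H$ and $m$ are polynomial in the size of the instance and in $\log(1/\delta)$.

Order the children in each offspring vector. We apply Definition~\ref{def:leaky} to each individual \emph{using only its children of the same class}, and declare all edges between different classes light. The rule computes labels from the bottom up, whereas we must sample from the top down. An approximate fixed point lets us reverse the direction.

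A \emph{record} for type $i$ consists of an offspring vector, a label for each child, a value of $\xi$, and a bit called the \emph{mark}. There are polynomially many records. Let $F_i(\omega)$ be the label that the leaky rule assigns to the record $\omega$. Given a family $\pi=(\pi_j)_j$ of distributions on labels, let $\nu_i$ be the law of the following random record. The offspring vector has law $\mu^{(i)}$, and the children then receive independent labels, with law $\pi_j$ for type $j$. Independently, $\xi$ is drawn as above, and the mark is set with probability $\eta$. Let $\Phi(\pi)_i$ be the law of $F_i(\omega)$ under $\nu_i$.

An \emph{advice} is a family $\pi$ whose probabilities are multiples of $1/(3RH)$, and such that $\pi_i$ and $\Phi(\pi)_i$ are at total variation distance at most $1/R$ for every $i$.

\begin{lemma}\label{lem:advice}
An advice has polynomial length and can be recognised in polynomial time. At least one advice exists.
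\end{lemma}

\begin{proof}
Only existence needs an argument. For the largest total variation distance over all types, $\Phi$ is $2$-Lipschitz, since a record has at most two children. By Brouwer's theorem, $\Phi$ has a fixed point. Round it to a family $\pi$ with the required denominators, at distance at most $1/(3R)$. Then $\pi$ and $\Phi(\pi)$ are at distance at most $1/R$.
\end{proof}

Fix any advice $\pi$. Using a maximal coupling, we compute in polynomial time a rational joint law $\kappa_i$ of a label and a record. Its marginals are $\pi_i$ and $\nu_i$, and the label differs from $F_i(\text{record})$ with probability at most $1/R$.

The \emph{labelled genealogy} is generated as follows. The root, of type $i$ say, draws its label from $\pi_i$. An individual of type $j$ draws its record from $\kappa_j$ conditioned on its label, and this fixes the types and labels of its children. An individual is \emph{faulty} if its label is not the one that the leaky rule assigns to its record.

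\begin{lemma}\label{lem:law}
Condition on the offspring vectors, values of $\xi$ and marks of all generations before $t$. Then the pairs (label, record) of generation $t$ are independent, with law $\kappa_j$ for type $j$. Consequently, the unlabelled tree is the Galton--Watson genealogy, and given this tree the values of $\xi$ and the marks are independent with their prescribed laws.
\end{lemma}

\begin{proof}
The first statement holds for $t=0$. If it holds for $t$, the records of generation $t$ are conditionally independent with laws $\nu_j$. Condition further on their offspring vectors, values of $\xi$ and marks. By the definition of $\nu_j$, the labels of generation $t+1$ are then independent with laws $\pi_j$, which gives the statement for $t+1$. The consequence follows because the record has law $\nu_j$ under $\kappa_j$.
\end{proof}

\subsection{Certificates}

The \emph{address} of an individual consists of its generation and the list of the light edges above it. Each light edge is specified by the generation of the child and its position, first or second. An address determines at most one individual. We call it \emph{short} if it has at most $m$ light edges and its generation is at most $T$.

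\begin{definition}
A \emph{certificate} consists of a time $t\le T$, a vector $b\in B$ and, for each $j$ with $b_j>0$, one of the following:
\begin{itemize}
\item the short addresses of $b_j$ distinct individuals of the cell $(t,j)$;
\item the short address of a marked individual of a cell $(s,i)$, where $i$ is persistent, $s\le t$ and $i\walk{t-s}j$.
\end{itemize}
\end{definition}

Marks are so rare that a single one is evidence that its cell is crowded.

\begin{proposition}\label{prop:cert}
For every advice, with probability at least $1-6\delta$, a certificate exists if and only if $\tau_U\le T$.
\end{proposition}

\begin{proof}
\emph{Soundness.} Use the flooding threshold $N_1$. Except with probability $d(T+1)N_1\eta=\delta$, no cell up to generation $T$ with fewer than $N_1$ individuals contains a mark. Except with probability $\delta$, the conclusion of Lemma~\ref{lem:flood}(a) holds. An item of the second kind then shows that $(t,j)$ is flooded, and so has at least $k\ge b_j$ individuals. Hence a certificate implies $Z_t\ge b$.

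\emph{Completeness.} Now use the flooding threshold $N_2$. Let $\mathcal T$ be the set of individuals, up to generation $T$, that have a dry ancestor at distance at most $d^2$. By Lemma~\ref{lem:flood}(b),
\[
 \Exp|\mathcal T|\le2^{d^2+1}D(N_2)\le\delta R .
\]
Each of the following three events fails with probability at most $\delta$.
\begin{enumerate}[label=(\arabic*)]
\item $|\mathcal T|\le R$. This is Markov's inequality.
\item No individual of $\mathcal T$ is faulty. Indeed, the part of $\mathcal T$ in generation $t$ is determined by the offspring vectors of earlier generations. By Lemma~\ref{lem:law}, the expected number of faulty individuals in $\mathcal T$ is at most $\Exp|\mathcal T|/R$.
\item Every crowded cell up to generation $T$ contains a mark. This follows from $d(T+1)(1-\eta)^{N_2}\le\delta$.
\end{enumerate}

Delete the edges between different classes, and call the resulting components \emph{clusters}. Consider a cluster that has a dry individual in some generation $t\le T$. Take the last such $t$, and cut the cluster after generation $t$. We claim that the cut cluster is contained in $\mathcal T$. Its root is dry, being an ancestor of a dry individual. Let $j'$ be the type of a dry individual of the cluster in generation $t$, and consider an individual of the cluster of type $j$ in generation $s\le t-d^2$. By (W2), $j\walk{t-s}j'$. If $(s,j)$ were flooded, $(t,j')$ would be flooded too. So this individual is dry, and the claim follows.

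The cut clusters depend only on the unlabelled tree. On event (1), there are at most $R$ of them, each with at most $R$ nodes. By Lemma~\ref{lem:law}, we can condition on the tree and apply Lemma~\ref{lem:leaky} to each of them. Except with a further probability $R\cdot R^{-2}\le\delta$, its conclusion holds for all of them. On event (2), the labels obey the leaky rule wherever that lemma requires it.

A lineage meets at most $d$ clusters. So a dry individual up to generation $T$ has at most $513dg^3+d-1$ light edges above it. Hence, up to generation $T$, all dry individuals and all their children have short addresses.

Suppose now that $Z_t\ge b$ with $t\le T$ and $b\in B$, and let $b_j>0$. If $(t,j)$ is dry, any $b_j$ of its individuals give an item of the first kind. Otherwise, take a crowded cell $(s,i)$ that floods $(t,j)$, with $s$ minimal. We have $s\ge1$, since generation $0$ has a single individual. Every individual of $(s,i)$ has a dry parent, because a cell flooding the parent's cell would also flood $(t,j)$. By (3), one of them is marked, and it gives an item of the second kind.
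\end{proof}

\section{The Complexity of Approximation}
\label{sec:complexity}

\subsection{Local Sampling}

We keep the setting of Proposition~\ref{prop:cert}. The \emph{state} of an individual consists of its type, label and record.

\begin{lemma}\label{lem:local}
There is a deterministic polynomial-time algorithm, with random access to an exponentially long tape of fair bits, that takes a short address and either returns a state or reports that there is no such individual. The tape can be coupled with the labelled genealogy so that, with probability at least $1-\delta$, the answers for all short addresses are correct.
\end{lemma}

\begin{proof}
Deleting the light edges splits the genealogy into paths, which we call \emph{spines}. Along a spine, the states form a Markov chain. We add an absorbing state for the end of the spine. The chain then has polynomially many states, say $J$, and its transition matrix $S$ is rational and computable in polynomial time. Given a spine, the spines that branch off it are independent copies of this chain, started from the types and labels prescribed by its records.

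Let $T^*$ be the least power of two with $T^*\ge T$. To generate $T^*$ steps of a spine, first draw its initial state. Then draw its state at time $T^*$, using $S^{T^*}$. Then bisect repeatedly: if an interval of length $2s$ has the states $a$ and $c$ at its ends, its midpoint is given the state $a'$ with probability
\[
 \frac{S^{s}(a,a')\,S^{s}(a',c)}{S^{2s}(a,c)} .
\]
By the Markov property, this produces the right joint law. The state at a given time depends on $O(1+\log T^*)$ draws. To look up a short address, visit its at most $m+1$ spines in order, checking each time that the specified child exists and that its edge is light. Each possible draw is indexed by a list of light edges and a time, and has its own block of the tape. There are at most $A=(2T+1)^m(T^*+1)$ such draws, and $\log A$ is polynomial.

It remains to control rounding. Let $\alpha\le1/2$ be a power of two. Repeated squaring, rounding down at each step, keeps the matrices substochastic. At each step, the largest row sum of the error at most doubles, apart from the new rounding error. So all the powers $S^{2^j}$ with $2^j\le T^*$ can be computed to within $\alpha^2$ with polynomially many bits. If $S^{2s}(a,c)\ge\alpha$, we obtain each midpoint probability to within $O(\alpha)$. We can then make the draw with total variation error $O(J\alpha)$, using $O(\log(1/\alpha))$ fair bits. The first two draws of a spine can be made to the same accuracy.

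In the exact process, the ends of a given interval satisfy $S^{2s}(a,c)<\alpha$ with probability at most $J\alpha$. Coupling the draws one at a time, the total probability of a discrepancy is $O(AJ\alpha)$. This is at most $\delta$ for some $\alpha$ with $\log(1/\alpha)$ polynomial.
\end{proof}

\begin{proposition}\label{prop:circuit}
Consider an instance and a power of two $\varepsilon\le1/2$. There is a non-empty set of advice strings, of length $\poly(n,\log(1/\varepsilon))$ and recognisable in polynomial time, such that from any of them one can construct in polynomial time a circuit $\Psi(y,w)$ with
\[
 |\mathrm{val}(\Psi)-p|\le\varepsilon .
\]
The length of $y$ does not depend on the advice.
\end{proposition}

\begin{proof}
Put $\delta=\varepsilon/16$. Pass to a binary instance by Lemma~\ref{lem:binary}, and use the advice strings of Lemma~\ref{lem:advice}. A candidate certificate $w$ has polynomial length. It can be checked in polynomial time using Lemma~\ref{lem:local}, Lemma~\ref{lem:regular} for persistence, and Boolean matrix powering for the relations $i\walk{t-s}j$. Let $E$ be the set of tapes on which some $w$ is accepted. By Lemmas~\ref{lem:binary} and~\ref{lem:local} and Proposition~\ref{prop:cert},
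\[
 |\Prob(E)-p|\le4\delta+\delta+6\delta .
\]

For a fixed $w$, the checker reads polynomially many bits of the tape. So $E$ is described by a DNF formula with exponentially many terms, one for each $w$ and each accepting sequence of bits read. By Bazzi's theorem, $\Prob(E)$ changes by at most $\delta$ if the tape is only $r$-wise independent, for some polynomial $r$.

Index the tape by a field $\mathbb F_{2^a}$, with $a$ polynomial. Let $y$ encode a uniformly random polynomial of degree less than $r$ over this field, and let each tape bit be the first coordinate of the value of the polynomial at its index. These bits are uniform and $r$-wise independent, and each is computable from $y$ in polynomial time. Let $\Psi(y,w)$ run the checker on this tape. The total error is at most $12\delta\le\varepsilon$. All resource bounds are independent of the advice, so $a$ and $r$ can be chosen independently of it.
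\end{proof}

\subsection{The Classification}

Conversely, the value of any formula is a coverability probability.

\begin{proposition}\label{prop:hard}
Given a CNF formula $\Psi(y,w)$, one can construct in polynomial time an instance with $p=\mathrm{val}(\Psi)$. Its laws are explicit, and $B$ consists of a single vector with entries in $\{0,1\}$. The horizon can be taken infinite or finite.
\end{proposition}

\begin{proof}
Assume that $\Psi$ has at least one clause. There is one type for each clause, and it has no children. The target vector has one individual of each clause type.

For each variable $y_a$, there are types $X_a$, $X_a^0$ and $X_a^1$. Type $X_a$ has a single child, which is $X_a^0$ or $X_a^1$ with equal probability. Type $X_a^c$ has one child of its own type, and one child for each clause satisfied by setting $y_a=c$.

For each variable $w_a$, let $q_a$ be the $a$-th prime, and introduce types $W_{a,s}$ for $s\in\mathbb Z/q_a\mathbb Z$. Type $W_{a,s}$ has one child $W_{a,s+1}$, and one child for each clause satisfied by setting $w_a=\one_{\{s=0\}}$.

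Start with one individual of each type $X_a$ and $W_{a,0}$. The first step chooses a uniform assignment $y$. Define $w(t)$ by letting $w_a(t)=1$ exactly when $q_a$ divides $t$. For $t\ge1$, a clause type is present in generation $t+1$ if and only if $(y,w(t))$ satisfies the clause. In generation $1$, it is present only if $w(0)$ satisfies the clause. By the Chinese remainder theorem, $w(t)$ takes all values as $t$ ranges from $1$ to $\prod_aq_a$. So the target is covered if and only if $\Psi(y,w)=1$ for some $w$, and in that case it is covered by generation $1+\prod_aq_a$.
\end{proof}

\begin{theorem}\label{thm:main}
Consider multi-type Galton--Watson processes with explicit or Poisson laws, targets whose basis is written in unary, and horizons that are infinite or written in binary.
\begin{enumerate}[label=(\roman*)]
\item Gap-AQCP is $\prAM$-complete.
\item The AQCP is solved, with probability at least $2/3$, by a randomised algorithm with an $\NP$ oracle running in time $\poly(n,1/\varepsilon)$.
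\item With $\varepsilon$ in binary, the AQCP is solvable in deterministic polynomial time with a $\sharpP$ oracle, and it is $\sharpP$-hard.
\end{enumerate}
Both lower bounds hold for explicit laws and a single target vector with entries in $\{0,1\}$, with a finite or an infinite horizon. In (i) they hold for $\theta=\varepsilon=1/3$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:circuit} with a power of two between $\varepsilon/8$ and $\varepsilon/4$ as the precision. Let $a$ be the length of an advice.

(i) Arthur draws $s=\lceil8(a+2)/\varepsilon^2\rceil$ independent strings $y$. Merlin answers with an advice, and with witnesses $w$ for at least $(\theta+\varepsilon/2)s$ of the strings. Arthur checks the advice and the witnesses. If $p\ge\theta+\varepsilon$, any fixed advice gives $\mathrm{val}(\Psi)\ge\theta+3\varepsilon/4$. By Hoeffding's inequality, Merlin then fails with probability at most $\exp(-s\varepsilon^2/8)\le1/3$. If $p\le\theta$, every advice gives $\mathrm{val}(\Psi)\le\theta+\varepsilon/4$. Summing over all of them, Merlin succeeds with probability at most $2^a\exp(-s\varepsilon^2/8)\le1/3$. Hardness follows from Proposition~\ref{prop:hard} and the definition of $\prAM$.

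(ii) Find an advice bit by bit with the oracle. Estimate $\mathrm{val}(\Psi)$ to within $\varepsilon/4$ from $O(1/\varepsilon^2)$ random strings $y$, with one oracle call for each. Return the estimate minus $\varepsilon/2$.

(iii) Find an advice in the same way, compute $\mathrm{val}(\Psi)$ by the theorem of Toda and Watanabe, and subtract $\varepsilon/2$. For hardness, apply Proposition~\ref{prop:hard} to a formula with $r$ variables $y$ and no variable $w$. An approximation to within $2^{-r-1}$ determines its number of satisfying assignments.
\end{proof}

\begin{remark}[Comparison with plain coverability]\label{rem:np}
Deciding whether $x\in\Pred^*(U)$ is $\NP$-complete for our instances. Hardness is Proposition~\ref{prop:hard} with no variable $y$. For membership, consider a shortest covering run and the ancestors of the covering individuals. Their type vectors in different generations are distinct, so the run has length at most $(k+1)^d$. These ancestors form a forest with at most $k$ leaves. One guesses its branching nodes and the lengths of its unbranched paths, and checks the paths by Boolean matrix powering.

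If some language decidable in time $2^{O(n)}$ needs SAT-oracle circuits of size $2^{\Omega(n)}$ at all large input lengths, then Arthur--Merlin games can be derandomised into $\NP$~\cite{KvM}. Under that hypothesis, Gap-AQCP reduces in polynomial time to plain coverability.
\end{remark}

\section{Conclusion and open problems}
\label{sec:conclusion}

For Galton--Watson processes with explicit or Poisson laws and unary targets, we have determined the complexity of approximate quantitative coverability, both at polynomial and at exponential precision. We have also given a singly exponential horizon that is valid for all initial populations. This answers, for these processes, the complexity question of~\cite{FFFY}, and gives a quantitative answer to its two questions on convergence rates.

Three questions remain. The first concerns targets written in binary. Our algorithms then run in exponential time, with the same oracles, and Remark~\ref{rem:optimal} shows that the horizon can be doubly exponential. We have no matching lower bound on the complexity. The second concerns a fixed bound $k\ge2$ on the size of the target vectors, where our $\prAM$-hardness proof does not apply. Is there then an algorithm running in time $\poly(n,1/\varepsilon)$ without an oracle, as there is for $k=1$ and explicit laws~\cite{ESY15}? The third is whether an advice can be found in deterministic polynomial time. This would make Proposition~\ref{prop:circuit} a direct reduction to counting the projected models of a formula.

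\paragraph*{Use of AI.}
The results and the text of this paper were produced by an AI system. The proofs have not been checked by a human referee or a proof assistant.

\end{document}
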